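# SADDLE AVOIDANCE AND SADDLE CAPTURE IN INEXACT HALF-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact half-quadratic optimization is known to converge to a stationary point under mild conditions. We ask whether that point is a local minimizer, assuming real-analytic potentials and exact arithmetic. We prove that strict saddles are avoided from almost every starting point if the inner systems are solved exactly, by a linear method that contracts the energy norm, or by a fixed number of conjugate gradient (CG) iterations with preconditioned condition number below 2. Neither damping nor invertibility of the iteration map is needed. For coercive regularized least-squares objectives with generic operator and data, the iterates then converge linearly to a strict local minimizer. The constant 2 is optimal for every even number of CG iterations: above it, a nondegenerate saddle can attract an open set. If CG is instead stopped at a small prescribed relative error, this can happen at condition numbers arbitrarily close to 1. Finally, for every nonconvex analytic potential, every accuracy, and every delay of at least 2, the Jacobi-preconditioned Gauss quadrature algorithm of Robini, Yang, and Zhu, started at zero, converges to a saddle on a nonempty open set of signal restoration problems.

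*Key words and phrases.* Half-quadratic optimization, iteratively reweighted least squares, conjugate gradient, strict saddle, o-minimal structure, inverse problems.

## 1. Introduction

**1.1. Motivations and background.** Regularized reconstruction and robust estimation lead to objectives of the form

$$\Theta(x):=\sum_k\theta_k(\|A_kx-a_k\|),\qquad x\in\mathbb R^n, \tag{1.1}$$

with finitely many terms. The main example is the regularized least-squares objective

$$\Theta(x)=\|Dx-d\|^2+\sum_k\theta_k(\|R_kx\|), \tag{1.2}$$

where $D$ is the observation operator and $d$ is the data. We call $\theta$ an *analytic potential* if

- (C1) $\theta$ is the restriction to $\mathbb R_+$ of a nonconstant, even, real-analytic function on $\mathbb R$;
- (C2) the weight $\theta^\dagger(t):=\theta'(t)/t$, extended continuously to zero, is nonnegative and nonincreasing.

Analyticity then forces $\theta^\dagger>0$. These potentials are admissible in the sense of [1]. They include the quadratic, minimal surface, Green, Lorentzian, Geman–McClure, and Welsch functions, but not the Huber and Tukey functions. Unless stated otherwise, all potentials below are analytic and $\bigcap_k\operatorname{null}(A_k)=\{0\}$. The matrix

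$$M(x):=\sum_k\theta_k^\dagger(\|A_kx-a_k\|)\,A_k^TA_k$$

is then positive definite. The exact fully half-quadratic (FHQ) algorithm, also called iteratively reweighted least squares, iterates the map

$$\Phi_0(x):=x-M(x)^{-1}\nabla\Theta(x).$$

Its convergence is studied in [2–5]. In large problems, the linear system with matrix $M(x)$, called the *inner system*, is solved approximately, usually by CG [1, 6]. Robini, Yang, and Zhu [1] consider all sequences such that

$$\|x^{(p+1)}-\Phi_0(x^{(p)})\|^2_{M(x^{(p)})}\le\mu\,\|x^{(p)}-\Phi_0(x^{(p)})\|^2_{M(x^{(p)})} \tag{1.3}$$

for a fixed $\mu\in(0,1)$. They prove convergence to a stationary point for coercive objectives with the Kurdyka–Łojasiewicz property, and they propose a CG implementation called the Gauss quadrature algorithm. Since the purpose of the method is minimization, the question left open is whether the limit is a local minimizer.

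Many descent methods avoid strict saddles from almost every starting point [7, 8]. The usual proof constructs a local stable set of measure zero and pulls it back by the iteration map. Muşat and Boumal [9] show that it suffices for this map to be $C^1$ with an almost everywhere invertible Jacobian. Damping is used to obtain invertibility for proximal methods in [10], and for reweighted $\ell_1$ and $\ell_2$ methods in [11]. A randomized CG trust-region method, which works with the Hessian itself, is analyzed in [12].

Two obstacles separate FHQ optimization from this theory. First, the Jacobian of $\Phi_0$ can be singular *everywhere*. If the $R_k$ in (1.2) are finite differences, adding a constant to $x$ does not change $\Phi_0(x)$. Second, truncated CG is nonlinear in the right-hand side, so the inexact map is generally not differentiable at stationary points. We show that the first obstacle is harmless and that the second causes real failures.

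**1.2. Contributions and organization.** Section 3 describes the truncated CG map and its derivatives. Let $\kappa$ denote the condition number of the preconditioned inner system. Our results are as follows.

1. *Avoidance* (Section 4). Exact solves and contracting linear solvers avoid all strict saddles from almost every starting point. A fixed number of CG iterations avoids those at which $\kappa<2$ (Theorem 4.5). For generic coercive problems (1.2), this yields linear convergence to a strict local minimizer (Theorem 4.6).

2. *Optimality of the constant 2* (Section 5.2). Let $J\ge2$. Under a simplicity condition on its spectrum, every nondegenerate saddle with at least $J$ directions of positive curvature attracts an open set under $J$ CG iterations, for an open set of preconditioners (Theorem 5.3). For even $J$, this occurs with $\kappa$ arbitrarily close to 2.

3. *Adaptive stopping* (Section 5.3). If CG stops as soon as (1.3) holds, no bound $\kappa<\kappa_0$ with $\kappa_0>1$ guarantees avoidance. Capture occurs at a class of saddles of index one for every sufficiently small $\mu$ (Theorem 5.5).

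4. *The Gauss quadrature algorithm* (Section 6). For every nonconvex analytic potential, every $\mu$, and every delay of at least 2, the algorithm of [1] with Jacobi preconditioning and zero initialization converges to a saddle for an open set of operators and data (Theorem 6.2).

The captured sequences satisfy (1.3), decrease the objective, and converge linearly. Capture therefore cannot be detected by the usual first-order termination tests.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_M^2:=z^TMz$. The symbol $\preceq$ is the order on symmetric matrices, and $\Psi^p$ is the $p$th iterate of a map $\Psi$. A *null* set has Lebesgue measure zero, and $\mathcal H^r$ is the $r$-dimensional Hausdorff measure.

A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. A stationary point is *nondegenerate* if its Hessian is invertible. By [2, Proposition 2.6],

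$$\Theta(y)\le\Theta(x)+(y-x)^T\nabla\Theta(x)+\tfrac12\|y-x\|^2_{M(x)}\quad\text{for all }x,y, \tag{2.1}$$

so $\nabla^2\Theta\preceq M$. At a stationary point $x^*$ we set

$$M_*:=M(x^*),\qquad H:=M_*^{-1/2}\nabla^2\Theta(x^*)M_*^{-1/2},\qquad K:=I-H\succeq0 .$$

The eigenvalues of $K$, counted with multiplicity, are the *multipliers* of $x^*$. They are the eigenvalues of the Jacobian of $\Phi_0$ at $x^*$. The point $x^*$ is a strict saddle exactly when some multiplier exceeds 1.

## 3. The truncated conjugate gradient map

A *preconditioner* is an analytic map $P$ from $\mathbb R^n$ to the symmetric positive definite matrices. Examples are constant matrices and the Jacobi preconditioner $\operatorname{diag}M(x)$. Define the analytic maps

$$B(x):=M(x)^{1/2}P(x)^{-1}M(x)^{1/2},\qquad b(x):=M(x)^{-1/2}\nabla\Theta(x),$$

and let $\kappa(x)$ be the condition number of $B(x)$.

**Definition 3.1** (CG error map). Let $B$ be symmetric positive definite and let $b\in\mathbb R^n$. We set $E_j(B,b):=(I-\Pi)b$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}\{Bb,\dots,B^jb\}$. The *grade* of $b$ is the dimension of $\operatorname{span}\{B^ib:i\ge0\}$.

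Thus $E_j(B,b)=R(B)b$, where the *residual polynomial* $R$ minimizes $\|R(B)b\|$ subject to $\deg R\le j$ and $R(0)=1$. By the optimality property of CG [14], $j$ preconditioned iterations on the inner system, started at $x$, return

$$\Psi_j(x):=\Phi_0(x)+M(x)^{-1/2}E_j(B(x),b(x)). \tag{3.1}$$

The energy norm of the error is $\|E_j\|$, which is nonincreasing in $j$. Once it vanishes, further iterations do nothing. We consider three stopping rules.

- The *fixed rule* performs $J\ge1$ iterations.
- The *tolerance rule* stops at the first $j$ such that $\|E_j\|^2\le\mu\|E_0\|^2$, that is, as soon as (1.3) holds.
- The *Gauss quadrature rule* with accuracy $\mu$ and delay $\ell$ [1, (7.13)–(7.15)] performs $j+\ell$ iterations, where $j\ge1$ is the first integer such that

$$\|E_j\|^2-\|E_{j+\ell}\|^2\le\mu\big(\|E_0\|^2-\|E_{j+\ell}\|^2\big). \tag{3.2}$$

**Lemma 3.2** (Basic properties). *The map $E_J$ is continuous and semialgebraic, and $E_J(B,sb)=sE_J(B,b)$ for $s\in\mathbb R$. It vanishes where the grade is at most $J$. On the open set where the grade is at least $J$, the residual polynomial is unique and analytic in $(B,b)$, and it has $J$ roots, all between the extreme eigenvalues of $B$. On that set,*

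$$\|R(B)\|\le(\kappa-1)^J, \tag{3.3}$$

*where $\kappa$ is the condition number of $B$.*

*Proof.* Homogeneity and semialgebraicity follow from the definition. If the grade is at least $J$, the vectors $Bb,\dots,B^Jb$ are independent, so $R$ is unique and rational in $(B,b)$.

If the grade is at most $J$, some admissible polynomial $R$ satisfies $R(B)b=0$. Then $\|E_J(B',b')\|\le\|R(B')b'\|\to0$ as $(B',b')\to(B,b)$. This proves continuity.

Let $\mathcal P$ be the space of real polynomials of degree at most $J$ that vanish at zero. The normal equations are

$$\langle\pi(B)b,R(B)b\rangle=0\qquad\text{for all }\pi\in\mathcal P. \tag{3.4}$$

When the grade is at least $J$, they say that $R$ is the $J$th orthogonal polynomial of a positive measure carried by at least $J$ eigenvalues of $B$. Its roots $\lambda_i$ therefore lie in the spectral interval. Finally $R(\lambda)=\prod_i(1-\lambda/\lambda_i)$, and each factor has modulus at most $\kappa-1$ on that interval. □

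The Jacobian of CG with respect to the right-hand side was computed by Gratton, Titley-Peloquin, Toint, and Tshimanga Ilunga [13]. Item (i) below is that derivative, written as a reflection times $R(B)$. We also need a bound on the dependence on $B$ that remains uniform near vectors of low grade.

**Lemma 3.3** (Derivatives of the CG error). *Suppose that $b$ has grade at least $J$ and that the spectrum of $B$ lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$.*

(i) *$\partial_bE_J=(I-2\Pi)R(B)$. In particular, $\|\partial_bE_J\|\le(\kappa-1)^J$.*

(ii) *$\|\partial_BE_J[Z]\|\le C\|b\|\|Z\|$ for every symmetric $Z$, where $C$ depends only on $J$ and $\lambda_\pm$.*

*Proof.* (i) Differentiate (3.4) with respect to $b$ in a direction $h$, and let $\dot R\in\mathcal P$ be the derivative of $R$. Polynomials in $B$ are symmetric and commute, so

$$\langle\pi(B)b,\;2R(B)h+\dot R(B)b\rangle=0\qquad\text{for all }\pi\in\mathcal P.$$

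Hence $\dot R(B)b=-2\Pi R(B)h$. Adding $R(B)h$ gives the formula. The bound follows from (3.3), because $I-2\Pi$ is orthogonal.

(ii) Let $|\pi|$ be a norm on the coefficients of $\pi$, and let $C$ denote constants of the stated kind. We first show that

$$|\pi|\,\|E_J\|\le C\|\pi(B)b\|\qquad\text{for all }\pi\in\mathcal P. \tag{3.5}$$

Factor a nonzero $\pi$ as $c\,\pi_1\pi_2$. Here $\pi_1$ is monic and carries the complex roots of modulus less than $\lambda_-/2$, while $\pi_2$ carries the other roots and satisfies $\pi_2(0)=1$. Then $|\pi|\le C|c|$, and $|\pi_1(\lambda)|\ge\min(1,\lambda_-/2)^J$ on the spectrum. By optimality, $\|\pi_2(B)b\|\ge\|E_J\|$. This gives (3.5).

Now let $\dot R$ be the derivative of $R$ in the direction $Z$. For a fixed polynomial $\pi$, let $\pi'[Z]$ be the derivative of $B\mapsto\pi(B)$, so that $\|\pi'[Z]\|\le C|\pi|\|Z\|$. Differentiating (3.4) and then taking $\pi=\dot R$ gives

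$$\|\dot R(B)b\|^2=-\langle\dot R'[Z]b,E_J\rangle-\langle\dot R(B)b,R'[Z]b\rangle .$$

We have $|R|\le C$ by Lemma 3.2. By (3.5), the right-hand side is at most $C\|Z\|\|b\|\|\dot R(B)b\|$. Since $\partial_BE_J[Z]=R'[Z]b+\dot R(B)b$, the claim follows. □

## 4. Convergence to local minimizers

We first show that the orbits remaining near a strict saddle start in a null set (Lemma 4.2). Lemmas 4.3 and 4.4 make this statement global without inverting the iteration map. The main results are Theorems 4.5 and 4.6.

**Definition 4.1** (Regular iteration map). A map $\Psi$ is *regular*, with *contraction factor* $\eta(x)$, if it has one of the following forms.

(i) $\Psi=\Psi_J$ for some $J\ge1$ and some preconditioner. Then $\eta(x):=(\kappa(x)-1)^J$.

(ii) $\Psi(x)=x-Q(x)\nabla\Theta(x)$ for an analytic matrix-valued map $Q$. Then $\eta(x):=\|I-M(x)^{1/2}Q(x)M(x)^{1/2}\|$.

In case (i), $\eta(x)<1$ means $\kappa(x)<2$. Case (ii) describes linear inner solvers. The exact solver has $\eta=0$, and a fixed number of Gauss–Seidel sweeps has $\eta<1$ everywhere. So does a fixed number of Chebyshev iterations based on a positive interval whose upper end bounds the spectra of the matrices $B(x)$.

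For $\mathcal V\subseteq\mathbb R^n$, put

$$\mathcal S(\mathcal V):=\{x:\Psi^p(x)\in\mathcal V\text{ for all }p\ge0\}.$$

**4.1. The local stable set.** The following proof is an invariant cone argument of the kind used in hyperbolic dynamics. It rests on the fact that the *difference* of two orbits behaves like an inexact FHQ sequence for the quadratic form of $H$.

**Lemma 4.2** (Local avoidance). *Let $\Psi$ be regular and let $x^*$ be a strict saddle with $\eta(x^*)<1$. Then $\mathcal S(\mathcal V)$ is null for some closed ball $\mathcal V$ centered at $x^*$.*

*Proof.* Fix $\eta(x^*)<\eta_0<\eta_1<1$. For $x,x'\in\mathcal V$, set

$$\delta:=M_*^{1/2}(x-x'),\qquad\delta^+:=M_*^{1/2}(\Psi(x)-\Psi(x')),\qquad h:=H\delta .$$

We claim that for every $\epsilon>0$ and every sufficiently small $\mathcal V$,

$$\delta^+=\delta-h+r,\qquad\|r\|\le\eta_0\|h\|+\epsilon\|\delta\|. \tag{4.1}$$

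In case (ii), $\Psi$ is $C^1$, and (4.1) follows from its derivative at $x^*$.

In case (i), the term $\Phi_0$ in (3.1) contributes $\delta-h+o(\|\delta\|)$. Consider the other term along the segment from $x'$ to $x$, parametrized by $[0,1]$. The Gram determinant of $Bb,\dots,B^Jb$ is analytic on this segment. If it vanishes identically, so does $E_J$. Otherwise it has finitely many zeros, and Lemma 3.3 applies away from them. As $\mathcal V$ shrinks, we have uniformly

$$b=o(1),\qquad\dot b=h+o(\|\delta\|),\qquad\dot B,\ \dot M=O(\|\delta\|).$$

The derivative of $M_*^{1/2}M^{-1/2}E_J$ is therefore $(I-2\Pi)R(B)h+o(\|\delta\|)$. Since $E_J$ is continuous, integration gives (4.1).

Choose $c>0$ such that $|\delta^TH\delta|\le c^2\|H\delta\|^2$ for all $\delta$. This is possible even if $H$ is singular. Define

$$q(\delta):=\delta^TH\delta+\beta^2\|\delta\|^2,$$

with $\beta>0$ so small that $q(u)<0$ for some $u$ and $4\beta c+4\beta^2\le(1-\eta_1^2)/2$. Take $\epsilon:=\beta(\eta_1-\eta_0)/c$ in (4.1).

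Suppose $q(\delta)<0$. Then $\beta\|\delta\|\le c\|h\|$ and $-q(\delta)\le c^2\|h\|^2$. Hence $\|r\|\le\eta_1\|h\|$, and $\Delta:=\delta^+-\delta$ satisfies $\|\Delta\|\le2\|h\|$. Since $H\preceq I$,

$$(\delta^+)^TH\delta^+-\delta^TH\delta\le2\Delta^Th+\|\Delta\|^2=\|r\|^2-\|h\|^2 .$$

Also, $\beta^2(\|\delta^+\|^2-\|\delta\|^2)\le(4\beta c+4\beta^2)\|h\|^2$. Consequently,

$$q(\delta^+)\le q(\delta)-\tfrac12(1-\eta_1^2)\|h\|^2\le\Big(1+\frac{1-\eta_1^2}{2c^2}\Big)q(\delta).$$

If both $x$ and $x'$ were in $\mathcal S(\mathcal V)$, iterating this inequality would send $q$ to $-\infty$ on a bounded set. So every line with direction $M_*^{-1/2}u$ meets the closed set $\mathcal S(\mathcal V)$ at most once. Fubini's theorem completes the proof. □

**4.2. Globalization without invertibility.** The preimage of a null set under $\Psi$ need not be null. We measure sets instead in the dimension at which the ranks of the iterates stabilize. The geometric facts (G1)–(G4) are listed in Appendix A. The next lemma uses a removal of singularities familiar from the theory of arc-analytic functions [15].

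**Lemma 4.3** (Generic analyticity). *If $\Psi$ is regular, then each $\Psi^p$ is analytic on a connected open set with null complement.*

*Proof.* Only case (i) needs an argument. Let $\gamma(x)$ be the Gram determinant of $B(x)b(x),\dots,B(x)^Jb(x)$. By Cramer's rule, $\gamma\Psi$ is analytic on $\mathbb R^n$. Moreover, $\Psi=\Phi_0$ where $\gamma=0$.

Suppose that $\Psi^p$ is analytic on such a set $\mathcal O$. Put $F:=\Psi^{p+1}$ and $g:=\gamma\circ\Psi^p$. If $g\equiv0$ on $\mathcal O$, then $F=\Phi_0\circ\Psi^p$ is analytic there.

Otherwise, $F$ is continuous, $gF$ is analytic, and by (G2) the zeros of $g$ lie in countably many analytic hypersurfaces. In a coordinate box where one of them is $\{s=0\}$, write $g=s^m\tilde g$, with $m\ge0$ and $\tilde g$ not identically zero on $\{s=0\}$. Near a point where $s=0$ and $\tilde g\ne0$, the function $s^mF$ is analytic and is $O(|s|^m)$. It is thus divisible by $s^m$, so $F$ is analytic there.

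The points of $\mathcal O$ where $F$ is not analytic therefore form a relatively closed set, covered by countably many sets $\{s=\tilde g=0\}$. This set is $\mathcal H^{n-1}$-null, and its complement in $\mathcal O$ is connected by (G3). The lemma follows by induction. □

**Lemma 4.4** (From local to global). *Let $\Psi$ be regular. Let $\mathcal V$ be a neighborhood of a fixed point $x^*$ such that $\mathcal S(\mathcal V)$ is null. Then there is an open ball $\mathcal U$ centered at $x^*$ such that the points whose orbits eventually remain in $\mathcal U$ form a null set.*

*Proof.* The constant rank theorem and Fubini's theorem give the following fact.

$(*)$ If $F$ is $C^1$ of constant rank $r$ on an open set $\mathcal O\subseteq\mathbb R^n$ and $\mathcal Y\subseteq F(\mathcal O)$, then $\mathcal H^r(\mathcal Y)=0$ if and only if $\mathcal O\cap F^{-1}(\mathcal Y)$ is null.

By Lemma 4.3, $\Psi^p$ is analytic of constant rank $r_p$ on an open set $\mathcal O_p$ with null complement. Let $\mathcal U$ be any open ball. The restriction of $\Psi^p$ to $\mathcal U$ is definable, by Lemma 3.2 and (G1). Let $\mathcal U_p$ be the set of points of $\mathcal U$ near which $\Psi^p$ is $C^1$ of rank $r_p$. This set is definable, open, and dense in $\mathcal U$. Hence $\Psi^p(\mathcal U_p)$ has dimension $r_p$ and is dense in $\Psi^p(\mathcal U)$. By (G1),

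$$\dim\Psi^p(\mathcal U)=r_p,\qquad\dim\big(\Psi^p(\mathcal U)\setminus\Psi^p(\mathcal U_p)\big)<r_p. \tag{4.2}$$

Definable maps do not increase dimension, so $r_{p+1}\le r_p$. Fix $p$ such that $r_q=r_p=:r$ for all $q\ge p$. Then choose $\mathcal U$, centered at $x^*$, such that $\Psi^i(\mathcal U)\subseteq\mathcal V$ for $0\le i\le p$.

Let $\mathcal Y:=\Psi^p(\mathcal S(\mathcal U))$. If $x\in\mathcal U$ and $\Psi^p(x)\in\mathcal Y$, the whole orbit of $x$ lies in $\mathcal V$. Such points $x$ form a null set. By $(*)$, $\mathcal H^r(\mathcal Y\cap\Psi^p(\mathcal U_p))=0$, and (4.2) then gives $\mathcal H^r(\mathcal Y)=0$.

If the orbit of $x$ remains in $\mathcal U$ from time $q$ on, then $\Psi^{p+q}(x)\in\mathcal Y$. Since $\Psi^{p+q}$ has the same rank $r$ on $\mathcal O_{p+q}$, these points form a null set by $(*)$. It remains to take the union over $q$. □

**Theorem 4.5** (Avoidance of strict saddles). *Let $\Psi$ be regular. The starting points whose orbits converge to a strict saddle $x^*$ with $\eta(x^*)<1$ form a null set. In particular, from almost every starting point,*

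(i) *the exact FHQ algorithm does not converge to a strict saddle;*

(ii) *the FHQ algorithm with a fixed number of CG iterations does not converge to a strict saddle at which $\kappa<2$.*

*The saddles may be degenerate and nonisolated.*

*Proof.* Lemmas 4.2 and 4.4 attach an open ball to each such saddle. As in [8], we use Lindelöf's lemma to cover these saddles by countably many of the balls. An orbit converging to one of the saddles eventually remains in one of these balls. □

*Example 1* (Piecewise analyticity is not enough). Let $\vartheta(t):=1-\max(0,1-t^2/6)^3$ be Tukey's potential, and let

$$\Theta(x):=x^2+2\vartheta(|x-2|)+2\vartheta(|x+2|).$$

Then $\Theta'(0)=0$ and $\Theta''(0)=-10/9$, yet $\Phi_0(x)=0$ whenever $|x|>2+\sqrt6$. A similar collapse for gradient descent appears in [9, Remark 6].

**4.3. Generic inverse problems.** We now combine avoidance with a transversality argument. For injective $D$, the behavior of minimizers for generic data was studied by Durand and Nikolova [16].

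**Theorem 4.6** (Linear convergence to a strict local minimizer). *Fix the potentials and the matrices $R_k$ in (1.2). The following holds for almost every $(D,d)$, and also for every injective $D$ and almost every $d$. If $\Theta$ is coercive and $\Psi$ is regular with $\eta<1$ everywhere, then from almost every starting point the iterates converge linearly to a local minimizer with positive definite Hessian.*

*Proof.* Coercivity requires $\operatorname{null}(D)\cap\bigcap_k\operatorname{null}(R_k)=\{0\}$, which is an open condition on $D$. Under this condition, zero is a regular value of $(x,D,d)\mapsto\nabla\Theta(x)$. To see this, consider a zero of the map and let $r:=Dx-d$.

- If $r\ne0$, the variation $(\dot D,\dot d)=(Z,Zx)$ changes the gradient by $2Z^Tr$, which can be any vector.
- If $r=0$, then $0=x^T\nabla\Theta(x)=\sum_k\theta_k^\dagger(\|R_kx\|)\|R_kx\|^2$. So all $R_kx$ vanish, and $\nabla^2\Theta(x)=M(x)$ is invertible.

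For a fixed injective $D$, the derivative $-2D^T$ with respect to $d$ is already surjective. By (G4), all stationary points are nondegenerate outside the stated null sets of parameters.

Each step multiplies the energy norm of the inner error by at most $\eta(x)<1$. By (2.1), the orbit stays in a compact sublevel set, on which $\max\eta<1$. So (1.3) holds for some $\mu<1$. For coercive objectives with piecewise analytic potentials, every such sequence converges to a stationary point, linearly if the Łojasiewicz exponent there is $1/2$ [1, Theorems 5.5, 6.8, 6.9 and Proposition 7.1]. Nondegenerate stationary points have this exponent. By Theorem 4.5, the limit is almost never a strict saddle. □

## 5. Capture by saddle points

The residual polynomial of CG is small at the eigenvalues that are prominent in the current gradient. At other eigenvalues it can exceed 1, and there CG reverses the direction of the exact step. We show that this reversal can stabilize a saddle (Sections 5.1 and 5.2). Section 5.3 gives a second mechanism, which comes from switching the number of iterations.

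**5.1. Trapping cones.** Let $\Theta$, $M$, and $P$ depend jointly analytically on $x$ and on a finite-dimensional parameter $\omega$. Let $x^*$ be a nondegenerate stationary point for $\omega=\omega_0$, and let $x^*_\omega$ be its continuation. We evaluate $M_*$, $K$, and $B:=B(x^*)$ at $\omega_0$, and use the coordinate

$$z:=M_*^{1/2}(x-x^*_\omega).$$

As $(\omega,z)\to(\omega_0,0)$, we have $b(x)=(I-K)z+o(\|z\|)$. Let $z^+$ be the coordinate of $\Psi_j(x)$. Since $E_j$ is homogeneous in $b$ and uniformly continuous on compact sets,

$$\begin{aligned}E_j(B(x),b(x))&=E_j(B,(I-K)z)+o(\|z\|),\\ z^+&=F_j(z)+o(\|z\|),\qquad F_j(z):=Kz+E_j(B,(I-K)z).\end{aligned} \tag{5.1}$$

**Definition 5.1** (Capture). A stationary point *captures* an algorithm if the iterates converge to it linearly from every point of a nonempty open set.

**Lemma 5.2** (Trapping cone). *Suppose that $Kv=\rho v$, where $0<\rho<1$ and $v$ has grade $J$ with respect to $B$. Let $R$ be the residual polynomial of $v$ of degree $J$. Assume that $\rho$ is an algebraically simple eigenvalue of*

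$$T:=K+R(B)(I-K)$$

*and that all other eigenvalues of $T$ have smaller modulus. Then there are a complement $\mathcal W$ of $\mathbb Rv$ and a norm $|\cdot|$ on $\mathcal W$ with the following property. For each small $\epsilon>0$, all sufficiently small $r>0$, and all $\omega$ sufficiently near $\omega_0$, the map $\Psi_J$ sends the open set*

$$\mathcal C_\omega:=\{x:\ z=s(v+w),\ 0<|s|<r,\ w\in\mathcal W,\ |w|<\epsilon\}$$

*into itself, with $|s^+|\le\frac12(1+\rho)|s|$. In particular, $x^*_\omega$ captures $\Psi_J$.*

*Proof.* We have $R(B)v=0$, so $F_J(v)=Tv=\rho v$. The symmetric matrix $R(B)$ annihilates the Krylov space of $v$, and hence $\Pi R(B)=0$. By Lemma 3.3(i), the derivative of $F_J$ at $v$ is $T$.

Let $\mathcal W$ be the $T$-invariant complement of $\mathbb Rv$. Choose a norm on it such that $|Tw|\le\rho'|w|$ for some $\rho'<\rho$. Write $F_J(v+w)=s'v+w'$ with $w'\in\mathcal W$. For $|w|\le\epsilon$,

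$$s'=\rho+o(\epsilon),\qquad|w'|\le\rho'\epsilon+o(\epsilon).$$

For small $\epsilon$, the strict inequalities $0<s'<(1+\rho)/2$ and $|w'|<\epsilon s'$ therefore hold on the compact set $\{|w|\le\epsilon\}$. By homogeneity and (5.1), they persist for $z^+/s$ when $r$ is small and $\omega$ is near $\omega_0$. □

**5.2. A fixed number of iterations.** For $J\ge2$ and $\kappa>1$, define

$$\Lambda_J(\kappa):=\begin{cases}(\kappa-1)^J&\text{if $J$ is even},\\ (\kappa-1)^J/(3J\kappa)&\text{if $J$ is odd}.\end{cases}$$

In both cases $\Lambda_J(\kappa)\to\infty$ as $\kappa\to\infty$.

**Theorem 5.3** (Capture under the fixed rule). *Let $J\ge2$, and let $x^*$ be a nondegenerate strict saddle with at least $J$ multipliers below 1. Assume that the largest of these, $\rho$, is positive and simple. Let $\rho_+$ be the smallest multiplier above 1, and let $\kappa_0>1$ satisfy*

$$\Lambda_J(\kappa_0)>\frac{\rho_+}{\rho_+-1}. \tag{5.2}$$

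*Then there is a nonempty open set of constant preconditioners with $\kappa(x^*)<\kappa_0$ for which $x^*$ captures $\Psi_J$.*

*Proof.* If $J$ is even, $(1-\lambda)^J$ equals $\Lambda_J(\kappa_0)$ at $\lambda=\kappa_0$. If $J$ is odd, the value of $(1-\lambda)^{J-1}(1-\lambda/\kappa_0)$ at $\lambda=1+(1-1/J)(\kappa_0-1)$ is

$$(1-1/J)^{J-1}\,\frac{(\kappa_0-1)^J}{J\kappa_0}>\Lambda_J(\kappa_0).$$

Perturbing the roots, we obtain distinct $\lambda_1,\dots,\lambda_J\in(1,\kappa_0)$ such that $R(\lambda):=\prod_i(1-\lambda/\lambda_i)$ exceeds $\rho_+/(\rho_+-1)$ somewhere in $(1,\kappa_0)$. On that interval, $R$ takes every value between 0 and $\rho_+/(\rho_+-1)$.

Let $v$ be an eigenvector of $K$ for $\rho$, and let $\mathcal L$ be the sum of the eigenspaces for multipliers below 1. Split $\mathcal L$ into $J$ mutually orthogonal subspaces, none orthogonal to $v$. Define $B$ to be multiplication by $\lambda_i$ on the $i$th subspace.

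Next, take an orthonormal basis $(u_i)$ of $\mathcal L^\perp$ with $Ku_i=\rho_iu_i$. Since $\rho_i\ge\rho_+$, we can set $Bu_i:=\beta_iu_i$, where $\beta_i\in(1,\kappa_0)$ satisfies

$$R(\beta_i)=\frac{\rho_i}{\rho_i-1}.$$

The vector $v$ has grade $J$ and residual polynomial $R$. We have $T=K$ on $\mathcal L$, and

$$Tu_i=\big(\rho_i+R(\beta_i)(1-\rho_i)\big)u_i=0 .$$

Lemma 5.2 applies with the preconditioner as parameter and $\omega_0:=M_*^{1/2}B^{-1}M_*^{1/2}$. □

**Corollary 5.4** (Optimality of the constant 2). *Let $\kappa_0>2$. For every even $J\ge2$, and every sufficiently large odd $J$, there are a coercive objective (1.2) and a preconditioner with $\kappa(x)<\kappa_0$ for all $x$ such that a nondegenerate strict saddle captures $\Psi_J$.*

*Proof.* Consider the objective with Welsch regularization

$$\Theta(x):=\sum_{i=0}^J\Big(e^{-t_i^2}(x_i-2t_i)^2+1-e^{-x_i^2}\Big). \tag{5.3}$$

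The point $(t_0,\dots,t_J)$ is stationary. There, $M$ and $\nabla^2\Theta$ are diagonal with entries $4e^{-t_i^2}$ and $4e^{-t_i^2}(1-t_i^2)$, so the multipliers are the $t_i^2$.

For the stated values of $J$ we have $\Lambda_J(\kappa_0)>1$. Take $t_1=1/2$, take $t_i=0$ for $i\ge2$, and take $t_0$ large enough for (5.2). With $B$ from the previous proof, put $P(x):=M(x)^{1/2}B^{-1}M(x)^{1/2}$. Then $B(x)\equiv B$, and Lemma 5.2 applies. □

*Remark 1.* The inequalities in the proof of Lemma 5.2 are strict. Capture therefore persists if each step is perturbed arbitrarily by at most $c\|x-x^*_\omega\|$, for a small $c>0$.

**5.3. A prescribed tolerance.** When $\kappa<2$, each map $\Psi_j$ avoids strict saddles. Switching between two of these maps according to the tolerance rule can nevertheless cause capture.

**Theorem 5.5** (Capture under the tolerance rule). *Let $x^*$ be a nondegenerate strict saddle with exactly one multiplier $\rho_+$ above 1. Assume that the next largest multiplier $\rho$ is simple and that $\rho_+<2\rho$. For every $\kappa_0>1$ and every sufficiently small $\mu>0$, there is a nonempty open set of constant preconditioners with $\kappa(x^*)<\kappa_0$ for which $x^*$ captures the FHQ algorithm with the tolerance rule.*

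The hypotheses hold, for instance, for (5.3) with $J=1$, $t_0^2=1.2$, and $t_1^2=0.8$.

*Proof.* Let $u$ and $v$ be unit eigenvectors of $K$ for $\rho_+$ and $\rho$. On $\mathcal W:=\{u,v\}^\perp$, the norm of $K$ is less than $\rho$. Set

$$A:=\frac{\rho_+}{\rho}\in(1,2),\qquad\tau:=\frac{1-\rho}{\rho_+-\rho},\qquad\nu:=\frac{\rho_+-1}{\rho_+-\rho}.$$

Fix $\alpha>0$ with $A(\frac12+\alpha)<1-\alpha$, and let $\mathcal I:=[\alpha,1-\alpha]$. For $0<k<\min(1,\kappa_0-1)$, define

$$y(\xi):=1-k\nu(\xi-\tfrac12),\qquad f_1(\xi):=A\xi-(A-1)y(\xi),\qquad f_2(\xi):=A\xi .$$

As $k\to0$, $f_1$ tends uniformly on $\mathcal I$ to $1-A(1-\xi)$. We can thus fix $k$ so that

$$f_2([\alpha,\tfrac12+\alpha])\cup f_1([\tfrac12-\alpha,1-\alpha])\subset(\alpha,1-\alpha). \tag{5.4}$$

Let $\epsilon:=\sqrt\mu$ and

$$B:=I+kgg^T,\qquad g:=u+\epsilon\Big(\frac1k+\frac\nu2\Big)v .$$

The condition number of $B$ is $1+k+O(\epsilon^2)$, which is below $\kappa_0$ for small $\epsilon$. Consider the points

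$$z=s(v+\epsilon\tau\xi u+\epsilon w),\qquad s\ne0,\quad\xi\in\mathcal I,\quad w\in\mathcal W,\quad\|w\|\le1. \tag{5.5}$$

For $b:=(I-K)z$, direct calculation gives

$$k\,g^Tb=s\epsilon(1-\rho)y(\xi),\qquad\|b\|=|s|(1-\rho+O(\epsilon)).$$

It follows that $b^TBb/\|Bb\|^2=1+O(\epsilon^2)$, and so

$$E_1(B,b)=-s\big(\epsilon(1-\rho)y(\xi)\,u+O(\epsilon^2)\big),\qquad\frac{\|E_1(B,b)\|}{\|b\|}=\epsilon\big(y(\xi)+O(\epsilon)\big).$$

Moreover $E_2(B,b)=0$, because $B$ has two distinct eigenvalues. For small $\epsilon$, the tolerance rule therefore performs one iteration if $\xi\ge\frac12+\alpha$, two if $\xi\le\frac12-\alpha$, and one or two in between.

For $j\in\{1,2\}$, the coordinates (5.5) of $F_j(z)$ are

$$s^+=(\rho+O(\epsilon^2))s,\qquad\xi^+=f_j(\xi)+O(\epsilon),\qquad w^+=\rho^{-1}Kw+O(\epsilon).$$

Fix any sufficiently small $\epsilon$. By (5.4), for each possible choice of $j$ listed above,

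$$0<s^+/s<\tfrac12(1+\rho),\qquad\alpha<\xi^+<1-\alpha,\qquad\|w^+\|<1 .$$

These inequalities hold with a uniform margin, as do those that restrict the choice of $j$. By (5.1), they all persist for the actual algorithm when $|s|$ is small and $P$ is near $M_*^{1/2}B^{-1}M_*^{1/2}$. The points (5.5) with small $|s|$ thus form an invariant set with nonempty interior, on which $s$ tends to zero geometrically. □

*Remark 2.* The proofs of Theorems 5.3 and 5.5 use only that $\Theta$ is $C^2$, that $M$ is continuous and positive definite, and that $\nabla^2\Theta(x^*)\preceq M_*$. Under these conditions they also apply to other methods that run truncated CG on a positive definite model and take unit steps, such as Gauss–Newton iterations.

## 6. The Gauss quadrature algorithm

In Section 5 we chose both the preconditioner and the starting point. We now take the defaults of [1], namely Jacobi preconditioning and $x^{(0)}=0$, and we vary only the operator and the data. The construction needs an auxiliary matrix.

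**Lemma 6.1** (An auxiliary correlation matrix). *Let $J\ge3$, $\mu\in(0,1)$, and $L>0$. There is a symmetric positive definite $J\times J$ matrix $C$ with unit diagonal such that*

(i) $1-1/(C^{-1})_{11}<\mu$;

(ii) $\det(C-I)/\det C>L$;

(iii) *the first coordinate vector has grade $J$ with respect to $C$.*

*Proof.* Let $\mathbf 1\in\mathbb R^{J-1}$ be the vector of ones, and choose $y\perp\mathbf 1$ with $\|y\|^2=\mu$. For $0<a<1/(J-2)$, set

$$C:=\begin{pmatrix}1&y^T\\y&C'\end{pmatrix},\qquad C':=(1+a)I-a\mathbf 1\mathbf 1^T .$$

The eigenvalues of $C'$ are $1+a$, with multiplicity $J-2$, and $1-(J-2)a$. The Schur complement of $C'$ is $1/(C^{-1})_{11}=1-\mu/(1+a)$. So $C$ is positive definite and (i) holds.

Another Schur complement gives $\det(C-I)=(J-2)a^{J-2}\mu$. Since $\det C\to0^+$ as $a\to1/(J-2)$, (ii) holds for $a$ near this limit.

These conditions are open among symmetric matrices with unit diagonal. Condition (iii) is the nonvanishing of a polynomial in the entries, and it holds for tridiagonal matrices with nonzero subdiagonal entries. A small perturbation therefore achieves (iii) as well. □

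**Theorem 6.2** (Capture on an open set of restoration problems). *Let $\theta$ be a nonconvex analytic potential, let $\mu\in(0,1)$ and $\ell\ge2$, and put $J:=\ell+1$ and $n:=2J+1$. Consider*

$$\Theta(x):=\|Dx-d\|^2+\sum_{i=-J}^{J-1}\theta(|x_{i+1}-x_i|),\qquad x=(x_{-J},\dots,x_J).$$

*There are a nonempty open set of pairs $(D,d)\in\mathbb R^{n\times n}\times\mathbb R^n$, with $D$ invertible, and a neighborhood $\mathcal V$ of zero with the following property. For each such pair and each $x^{(0)}\in\mathcal V$, the FHQ algorithm with Jacobi preconditioning and the Gauss quadrature rule $(\mu,\ell)$ converges linearly to a nondegenerate strict saddle.*

*Proof.* We construct a symmetric problem, show that its orbit from zero enters a trapping cone, and then perturb it.

*Step 1: the problem.* Choose $t>0$ with $\theta''(t)<0$, and set

$$w:=\theta^\dagger(t),\qquad c:=w-\theta''(t)>w>0 .$$

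Then $(\theta^\dagger)'(t)=-c/t<0$. Take $C$ from Lemma 6.1 with $L=c/(c-w)$, and define

$$R(\lambda):=\frac{\det(C-\lambda I)}{\det C},\qquad\rho_+:=\frac{R(1)}{R(1)-1}\in\Big(1,\frac cw\Big).$$

Let $(e_i)$ be the coordinate basis, and put

$$g_i:=e_{i+1}-e_i,\qquad f:=e_1-e_{-1},\qquad h:=e_1+e_{-1}-2e_0 .$$

We have $M(x)=2D^TD+W(x)$, where $W(x):=\sum_i\theta^\dagger(|g_i^Tx|)g_ig_i^T$. The saddle will be the step signal $x_i^*:=t\operatorname{sign}(i)$. Its only nonzero differences are $g_{-1}^Tx^*=g_0^Tx^*=t$. Since $\theta''(0)=\theta^\dagger(0)$,

$$N:=M(x^*)-\nabla^2\Theta(x^*)=c(g_{-1}g_{-1}^T+g_0g_0^T)=\tfrac c2(ff^T+hh^T). \tag{6.1}$$

For large $\sigma$, let $P_*$ be the diagonal matrix with entries $\sigma$ for $i\ne0$ and $\sigma_0$ for $i=0$, where $\sigma_0$ is defined by

$$\tfrac c2\,h^TP_*^{-1}h=\frac c\sigma+\frac{2c}{\sigma_0}=\rho_+ .$$

Let $u$ be the unit vector in the direction of $P_*^{-1/2}h$. As $\sigma\to\infty$, we have $\sigma_0\to2c/\rho_+$ and $u\to-e_0$. Complete $u$ to an orthonormal basis with the vectors

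$$o_i:=\frac{e_i-e_{-i}}{\sqrt2}\quad(1\le i\le J),\qquad q_i:=\frac{e_i+e_{-i}}{\sqrt2}\quad(2\le i\le J),$$

and a unit vector $q_1\perp u$ in $\operatorname{span}\{e_0,e_1+e_{-1}\}$ with $q_1^Te_1>0$. Define

$$G:=uu^T+\sum_{i,j=1}^JC_{ij}\,(o_io_j^T+q_iq_j^T).$$

The $o_i$ have pairwise disjoint supports, and so do the $q_i$. Hence $G-I=\sum_{i\ne j}C_{ij}(o_io_j^T+q_iq_j^T)$ has zero diagonal.

As $\sigma\to\infty$, $G$ tends to a positive definite matrix that fixes $e_0$, and

$$P_*^{-1/2}W(x^*)P_*^{-1/2}\longrightarrow\frac{w\rho_+}{c}\,e_0e_0^T .$$

Put $M_*:=P_*^{1/2}GP_*^{1/2}$. Since $w\rho_+/c<1$, there is $c_0>0$ such that

$$M_*-W(x^*)\succeq c_0P_*\qquad\text{for all large }\sigma. \tag{6.2}$$

We can therefore choose an invertible $D$ and a vector $d$ with

$$2D^TD=M_*-W(x^*),\qquad2D^Td=M_*x^* .$$

Then $M(x^*)=M_*$, the point $x^*$ is stationary, and the Jacobi preconditioner at $x^*$ is $P_*$.

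*Step 2: the trapping cone.* Conjugation by $P_*^{1/2}M_*^{-1/2}$ transforms $B$ into $G$. By (6.1), it transforms $K$ into

$$G^{-1}P_*^{-1/2}NP_*^{-1/2}=\frac c\sigma\,G^{-1}o_1o_1^T+\rho_+uu^T .$$

The nonzero multipliers are thus $\rho_+$ and $\rho:=c\,(C^{-1})_{11}/\sigma$. For large $\sigma$ we have $\rho\in(0,1)$, so $x^*$ is a nondegenerate strict saddle.

The vector $v:=M_*^{-1/2}f$ is an eigenvector of $K$ for $\rho$, and it corresponds to a multiple of $G^{-1}o_1$. By Lemma 6.1(iii), it has grade $J$ and residual polynomial $R$. The Cayley–Hamilton theorem gives $R(G)=R(1)uu^T$. Since $\rho_++R(1)(1-\rho_+)=0$, the matrix $T$ is similar to $(c/\sigma)G^{-1}o_1o_1^T$. Its eigenvalues are $\rho$, which is simple, and zero. So Lemma 5.2 applies with $\omega=(D,d)$.

Furthermore, by Lemma 6.1(i),

$$\frac{\|E_1(B,v)\|^2}{\|v\|^2}=1-\frac{(v^TBv)^2}{\|v\|^2\|Bv\|^2}=1-\frac1{(C^{-1})_{11}}<\mu .$$

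By (5.1), we may take the cones $\mathcal C_\omega$ so small that $\|E_1\|^2<\mu\|E_0\|^2$ on them. Then (3.2) holds with $j=1$, and the Gauss quadrature rule performs exactly $J$ iterations. Every orbit that enters $\mathcal C_\omega$ therefore converges linearly to $x^*_\omega$.

*Step 3: the orbit of zero.* Call $x$ *odd* if $x_{-i}=-x_i$ for all $i$. The odd signals form a space of dimension $J$. If $x$ is odd, then $M(x)$ and its diagonal commute with the reflection $i\mapsto-i$, and $\nabla\Theta(x)$ is odd. Hence $b(x)$ has grade at most $J$. The rule always performs at least $J$ iterations, so it returns $\Phi_0(x)$, which is again odd.

Using $M(x)\Phi_0(x)=M_*x^*$, we obtain for odd $x$

$$\Phi_0(x)-x^*=M(x)^{-1}\big(W(x^*)-W(x)\big)x^*=-t\big(\theta^\dagger(|x_1|)-w\big)M(x)^{-1}f. \tag{6.3}$$

Taking the inner product with $f/2$ gives

$$t-[\Phi_0(x)]_1=\tfrac t2\big(\theta^\dagger(|x_1|)-w\big)\,f^TM(x)^{-1}f .$$

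By (6.2), $0<f^TM(x)^{-1}f\le2/(c_0\sigma)$. For $0\le x_1<t$, we have $0<\theta^\dagger(x_1)-w\le c_1(t-x_1)$, with $c_1$ independent of $\sigma$. Fix $\sigma$ so large that also $tc_1/(c_0\sigma)\le1/2$. By induction, the orbit of zero satisfies

$$0<t-x_1^{(p)}\le2^{-p}t .$$

By (6.3), it converges to $x^*$ without reaching it, and the direction of $M_*^{1/2}(x^{(p)}-x^*)$ tends to that of $-v$. So $x^{(p_0)}\in\mathcal C_{\omega_0}$ for some $p_0$, where $\omega_0$ is the pair $(D,d)$ just constructed.

*Step 4: perturbation.* At every point $x^{(p)}$ of this orbit, $E_J$ vanishes. For any $j\ge J$ we have $\|E_j\|\le\|E_J\|$, and $E_J$ is continuous. Hence the output of one outer iteration tends to $x^{(p+1)}$ as $(\omega,x)\to(\omega_0,x^{(p)})$, whichever $j\ge J$ the rule selects.

By induction, the $p_0$th iterate tends to $x^{(p_0)}$ as $\omega\to\omega_0$ and the starting point tends to zero. Since $\{(\omega,x):x\in\mathcal C_\omega\}$ is open, all nearby orbits enter their trapping cones. Their limits $x^*_\omega$ are nondegenerate strict saddles, by continuity of the Hessian. □

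*Remark 3.* The values $(\mu,\ell)=(10^{-3},5)$ recommended in [1] are covered, with $n=13$. The perturbed problems need not be symmetric, and sufficiently small noise in the data does not remove the failure. For the same operators, almost all data, and almost all starting points, the exact algorithm reaches a strict local minimizer by Theorem 4.6.

## 7. Conclusion

For analytic potentials, whether inexact FHQ optimization finds local minimizers depends on the inner solver in a way that the accuracy $\mu$ does not measure. Exact solves and contracting linear solvers avoid strict saddles from almost every starting point. A fixed number of CG iterations does so when $\kappa<2$, and this constant is optimal for every even number of iterations. With a tolerance test, capture can occur for $\kappa$ arbitrarily close to 1. If a second-order guarantee is wanted, our results support a random starting point together with a fixed number of Chebyshev or Gauss–Seidel iterations.

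We have not settled the borderline case $\kappa=2$, the case $J=1$ with $\kappa\ge2$, or the exact threshold for odd $J\ge3$, which tends to 2 as $J\to\infty$. Our capture examples are constructed, and we make no claim about how often capture occurs on natural images.

## Appendix A. Geometric facts

We use the following standard results.

(G1) Call a set or map *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$ [17]. Semialgebraic maps are definable, as are the restrictions to balls of maps analytic on $\mathbb R^n$. Definability is preserved by composition, images, and Boolean operations. The set of points near which a definable map is $C^1$ of a given rank is definable. The dimension of a definable set equals its Hausdorff dimension and does not increase under definable maps. If $\mathcal A$ is definable and nonempty, then $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$, with $\dim\emptyset=-\infty$.

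(G2) The zeros of a nonzero analytic function $g$ on a connected open set lie in countably many analytic hypersurfaces. Indeed, each zero belongs to a set $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. In particular, the zero set is null.

(G3) Removing a relatively closed $\mathcal H^{n-1}$-null set from a connected open subset of $\mathbb R^n$ leaves a connected set.

(G4) If zero is a regular value of a smooth map $(x,\omega)\mapsto F(x,\omega)$, then it is a regular value of $F(\cdot,\omega)$ for almost every $\omega$ [18].
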